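# End-to-End Equivariance for Sparse Indirect Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse measurements do not inherit the symmetries of the measured object. One may still hope to find a network for which the whole map from the object to the output is equivariant. We determine all such networks, without any assumption of linearity or regularity, for X-ray tomography with finitely many views in any dimension. For fan-beam and cone-beam scanners, every rotation equivariant network is constant. For parallel-beam scanners, the equivariant networks are the equivariant functions of an explicit finite family of moments. This family is largest precisely when the directions form a root system. The classification persists for grey-value images and, for continuous networks, for binary shapes. We then turn to approximate equivariance. For every linear measurement operator and every invariant Gaussian prior, we bound the distance of a network from an exactly equivariant one by its augmented training loss, with the optimal constant. This constant is a spectral gap. Under the white noise prior it equals $1/2$ for any number of equispaced parallel views in the plane, and it is $e^{-\Theta(n)}$ for $n$ point sources.

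## 1. Introduction

In an inverse problem, an image $f$ is known only through data $\mathscr A f$. The quantity to be inferred often has a symmetry. The class of a digit and the wall thickness of a tube do not change when the object is rotated, and a reconstruction should rotate with the object.

Beckmann and Heilenkötter [4] showed that a group action on images descends to the data if and only if it preserves the kernel of $\mathscr A$. Under this *visibility condition* they built equivariant networks that act on the data. A tomographic scanner with finitely many views violates the condition. In their conclusion, they therefore propose to look for networks $\mathscr N$ on the sampled data such that the end-to-end map $\mathscr N\circ\mathscr A$ is at least approximately equivariant. They suggest augmented losses and assumptions on the data distribution as a way to get there. The visibility condition does not decide this problem, since $\mathscr N$ may be nonlinear and may discard information.

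We determine what can be achieved. The answer depends on the scanning geometry.

* With finitely many point sources, the geometry of the experiments in [4], **every rotation equivariant network is constant**. The worst-case equivariance error of any network is at least $1/(2d)$ times the diameter of its range, where $d$ is the dimension. This does not improve with the number of sources.
* With finitely many parallel views, nontrivial equivariant networks exist, and we find all of them. They factor through finitely many moments. **The number of these moments is maximal exactly for root systems.** Additional point sources contribute nothing.
* For arbitrary linear measurements of Gaussian data, **a single spectral gap governs the augmented loss of all nonlinear networks**. For $n$ point sources and white noise, the least possible loss of a network with unit output variance is $e^{-\Theta(n)}$.

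A single source in the plane already shows the mechanism. Let $b_0,b_1,b_2$ be three distinct rotated positions of the source, and let $\lambda_0,\lambda_1,\lambda_2$ be the associated barycentric coordinates. Every test function satisfies
$$
f=-\sum_{i=0}^2\bigl(1+(x-b_i)\cdot\nabla\bigr)(\lambda_i f).
$$
The $i$-th summand has vanishing integrals along all lines through $b_i$. An equivariant network cannot react to a perturbation that becomes invisible after a rotation. It therefore cannot react to any of the three summands, and hence not to $f$.

### 1.1. Literature Review

Equivariant layers were used inside iterative reconstruction schemes in [7] and on the measurements in [4]. Equivariant imaging [8] promotes end-to-end equivariance by a penalty. Its theory concerns the *intersection* of the kernels of the transformed operators, whereas our problem is governed by their *sum*. More recent work transforms the operator together with the output [18] or uses a finite group that preserves the sampling set [21]. Penalties based on the projection onto equivariant functions are studied in [5] for directly observed inputs. In [3], invariants are recovered from the distribution of projections over all rotations, rather than from one scan. We know of no earlier classification of end-to-end equivariant maps for sparse tomography, and of no sharp lower bound for their loss.

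For a fixed scanner, the linear theory is classical. Kernels, ranges and consistency conditions are treated in [6, 10, 15]. In particular, $m$ parallel views determine all moments of degree less than $m$. The special role of equispaced directions in ridge approximation appears in [14, 17]. Our contribution is the converse for arbitrary networks, the answer for divergent and mixed scanners, the extremal geometries, and the quantitative theory.

Several tools come from elsewhere. Homogeneous coordinates are standard in integral geometry. Combining the Nullstellensatz with integral representations on cones goes back to Smith [20]. The link between harmonic polynomials and reflection arrangements is classical and is familiar from the spherical mean transform [1]. The reduction of a Gaussian spectral gap to linear functions is the mechanism behind Amit's analysis of the Gibbs sampler [2].

### 1.2. Overview of the Paper

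Section 2 fixes the setting and encodes a scanner by a polynomial. Section 3 contains the classification (Theorem 3.1) and the extremal geometries (Theorem 3.5), followed by an explicit equivariant layer. Section 4 proves the sharp inequality for the augmented loss (Theorem 4.1) and evaluates its constant for tomography (Theorem 4.3).

## 2. Mathematical Setting and Preliminaries

### 2.1. General Setting

Let $d\ge2$, let $B_r\subset\mathbb R^d$ be the open ball of radius $r$ about the origin, and put $\Omega=B_1$. The image space is the space $\mathcal X=\mathcal D(\Omega)$ of real test functions. We also use the class of nonzero *grey-value images*
$$
\mathcal G=\{f\in\mathcal X\mid 0\le f\le1,\ f\ne0\}.
$$
Let $G$ be a connected Lie group with $\mathrm{SO}(d)\subseteq G\subseteq\mathrm{Aff}^+(d)$. It acts on functions by $\mathscr P[g]f=f\circ g^{-1}$.

A *view* is a vector $\alpha=(a,t)\in\mathbb R^{d+1}$ of one of two types.

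* A *parallel* view has $t=0$ and $a\neq0$. Its lines are those with direction $a$.
* A *divergent* view has $t=1$ and $|a|>1$. Its lines are those through the source $a$.

A *scanner* consists of $n\ge1$ pairwise non-proportional views $\alpha_j=(a_j,t_j)$. The first $m$ are parallel and the others are divergent. The data $\mathscr Af$ are the integrals of $f$ over all lines of all views. A network may begin by sampling or binning these data, so our impossibility results also cover finite detectors.

A *network* is an arbitrary map $\mathscr N$ from the data to a metric space $\mathcal Z$ on which $G$ acts by isometries $\mathscr P_{\mathcal Z}[g]$. We write $F=\mathscr N\circ\mathscr A$. Fix a symmetric neighbourhood $U$ of the identity $e\in G$, which may be arbitrarily small. We call $F$ *equivariant on a class* $\mathcal S$ of images if
$$
F(\mathscr P[g]f)=\mathscr P_{\mathcal Z}[g]F(f)\qquad\text{whenever } g\in U \text{ and } f,\ \mathscr P[g]f\in\mathcal S. \tag{2.1}
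$$
The *equivariance error* $\varepsilon(F)$ is the supremum of the distance between the two sides of (2.1) for $\mathcal S=\mathcal X$. For statements about exact equivariance, the isometry assumption is no restriction, since one can use the discrete metric.

### 2.2. Ghosts and Homogeneous Coordinates

An affine map $g(x)=Lx+s$ acts on $\mathbb R^{d+1}$ by $g(a,t)=(La+ts,t)$. It carries the lines of $\alpha$ to the lines of $g\alpha$. Let $K_g\subset\mathcal X$ be the space of *ghosts* of the moved scanner, that is, of functions with vanishing integrals over all lines of $g\alpha_1,\dots,g\alpha_n$.

Suppose that $g\in U$, that $f,f'\in\mathcal X$ satisfy $f-f'\in K_g$, and that $\mathscr P[g^{-1}]f$ and $\mathscr P[g^{-1}]f'$ lie in $\mathcal X$. The latter two images have the same data. Hence
$$
\operatorname{dist}(F(f),F(f'))\le2\varepsilon(F). \tag{2.2}
$$
Likewise, $F(f)=F(f')$ if $F$ is equivariant on a class containing all four images.

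For $\zeta=(\xi,\tau)\in\mathbb C^d\times\mathbb C$, define
$$
q_g(\zeta)=\prod_{j=1}^n g\alpha_j\cdot\zeta,\qquad q_g^\parallel(\xi)=\prod_{j=1}^m La_j\cdot\xi .
$$
The empty product is $1$. On the convex cone $\mathcal C=\{z=(z',t)\mid |z'|<t\}\subset\mathbb R^{d+1}$, define $J_k:\mathcal D(\mathcal C)\to\mathcal X$ by
$$
(J_k\Phi)(x)=\int_0^\infty\Phi(tx,t)\,t^{1-k}\,\mathrm dt,\qquad J=J_0 .
$$
A *$k$-lift* of $\varphi\in\mathcal X$ is a function $\Phi(z)=\chi(t)\varphi(z'/t)$, where $\chi\in\mathcal D((1,2))$ is fixed with $\int\chi(t)\, t^{1-k}\,\mathrm dt=1$. It satisfies $J_k\Phi=\varphi$. Finally, let $T_v$ denote translation by $v$, and put
$$
E=z\cdot\nabla+d+1,\qquad S_N\Phi=\sum_{|\beta|=N}\frac1{\beta!}\,\partial^\beta(z^\beta\Phi).
$$

**Lemma 2.1.** *Let $\Phi\in\mathcal D(\mathcal C)$ and $g\in G$.*

*(i) We have $J(q_g(\partial)\Phi)\in K_g$. If $v_j\in\mathbb R\, g\alpha_j$, then also $J\bigl(\prod_j(I-T_{v_j})\Phi\bigr)\in K_g$, provided all translates that occur are supported in $\mathcal C$.*

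*(ii) We have $J(\partial_{z'}^\beta\Phi)=\partial^\beta J_{|\beta|}\Phi$ and $J_kE\Phi=(d-1+k)J_k\Phi$.*

*(iii) We have $S_N=E(E+1)\cdots(E+N-1)/N!$ and $E\sum_{k<N}S_k=NS_N$.*

*Proof.* The substitution $\sigma=ts$ gives
$$
\int_{\mathbb R}(J\Phi)(x+s\theta)\,\mathrm ds=\int_{\mathbb R^2}\Phi\bigl(t(x,1)+\sigma(\theta,0)\bigr)\,\mathrm d\sigma\,\mathrm dt .
$$
If the line on the left belongs to $g\alpha_j$, then the plane on the right contains $g\alpha_j$. Derivatives and differences in that direction integrate to zero, which proves (i).

The first identity in (ii) is the chain rule. The second follows by integration by parts from $(z\cdot\nabla\Phi)(tx,t)=t\frac{\mathrm d}{\mathrm dt}\Phi(tx,t)$.

The first identity in (iii) is the transpose of $\sum_{|\beta|=N}\frac{N!}{\beta!}z^\beta\partial^\beta=\prod_{k<N}(z\cdot\nabla-k)$. The second follows from it by induction on $N$. ∎

## 3. Mathematical Results

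We define the *visible space* of the scanner as
$$
\mathcal V=\{u\in\mathbb R[x]\mid q_g^\parallel(\partial)u=0\text{ for all }g\in G\}.
$$
It depends only on the parallel views, and $\mathcal V=\{0\}$ if there are none. The *visible moments* of $f$ are given by the functional $\mu(f)\in\mathcal V^*$ with $\mu(f)(u)=\int fu\,\mathrm dx$.

**Theorem 3.1 (classification of end-to-end equivariant networks).**

*(i) The space $\mathcal V$ is finite-dimensional and $G$-invariant, and $\mu(f)$ is a linear function of $\mathscr Af$. The map $\mu$ is equivariant for a representation of $G$ on $\mathcal V^*$. Thus $\Psi\circ\mu$ is an end-to-end equivariant network for every equivariant $\Psi:\mathcal V^*\to\mathcal Z$.*

*(ii) Every network satisfies*
$$
\operatorname{dist}(F(f),F(f'))\le2\binom{n+d}{d}\varepsilon(F)\qquad\text{for all }f,f'\in\mathcal X\text{ with }\mu(f)=\mu(f').
$$
*If all views are divergent, then $\operatorname{diam}F(\mathcal X)\le 2d\,\varepsilon(F)$.*

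*(iii) If $F$ is equivariant on $\mathcal X$, or only on $\mathcal G$, then on that class it is a function of $\mu$. If all views are divergent, it is constant on that class.*

Part (iii) shows that the obstruction is not caused by images with negative or very large values. For a fan-beam scanner, the only invariant property of a grey-value image that can be read from its data is whether the image is zero.

The proof rests on the following decomposition into ghosts.

**Proposition 3.2.** *Let $0<r\le1$ and let $U'$ be any neighbourhood of $e$ in $G$. There are $g_1,\dots,g_M\in U'$, with $M\le\binom{n+d}d$, such that every $f\in\mathcal D(B_r)$ with $\mu(f)=0$ can be written as*
$$
f=k_1+\dots+k_M,\qquad k_i\in K_{g_i}\cap\mathcal D(B_r).
$$
*If $m=0$, one can take $M=d+1$ rotations with $g_1=e$.*

*Proof.* **Step 1: the ideal of the scanner.** The map $g\mapsto q_g$ is real analytic and $G$ is connected. Hence the $q_g$ with $g\in U'$ span the same space as all $q_g$. Choose a basis $q_{g_1},\dots,q_{g_M}$ with $g_i\in U'$, and let $\mathcal I\subset\mathbb R[\zeta]$ be the ideal it generates. The bound on $M$ is the dimension of the space of forms of degree $n$.

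Let $(\xi,\tau)$ be a complex zero of $\mathcal I$. By analyticity, one factor $ga_j\cdot\xi+t_j\tau$ vanishes for all $g\in\mathrm{SO}(d)$. Differences of points on a sphere span $\mathbb R^d$, so $\xi=0$. By the Nullstellensatz there is $N_0$ with
$$
\xi^\beta\in\mathcal I\qquad\text{for }|\beta|=N_0. \tag{3.1}
$$
Setting $\tau=0$ shows that these monomials also lie in the ideal of $\mathbb R[\xi]$ generated by the $q_g^\parallel$. In particular, all elements of $\mathcal V$ have degree less than $N_0$.

Write $q_g=q_g^\parallel\cdot(\tau^{n-m}-h_g)$, where $h_g$ vanishes at $\xi=0$. Then $q_g^\parallel\cdot(\tau^{(n-m)N_0}-h_g^{N_0})\in\mathcal I$, and $h_g^{N_0}\in\mathcal I$ by (3.1). Therefore $q_g^\parallel\tau^{(n-m)N_0}\in\mathcal I$. With $N=(n-m+1)N_0$, we conclude that
$$
q_g^\parallel\,\zeta^\beta\in\mathcal I\qquad\text{for all }g\in G,\ |\beta|=N. \tag{3.2}
$$

**Step 2: removal of the divergent views.** Let $\varphi\in\mathcal D(B_r)$ and let $\Phi$ be an $m$-lift of it. By Lemma 2.1, $J_mS_N\Phi=c\varphi$ with
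$$
c=\frac1{N!}\prod_{k<N}(d-1+m+k)>0 .
$$
Using (3.2), we obtain
$$
c\,q_g^\parallel(\partial)\varphi=J\Bigl(\sum_{|\beta|=N}\frac1{\beta!}\,q_g^\parallel(\partial_{z'})\,\partial^\beta(z^\beta\Phi)\Bigr)=\sum_{i=1}^MJ\bigl(q_{g_i}(\partial)\Phi_i\bigr),
$$
where $\operatorname{supp}\Phi_i\subseteq\operatorname{supp}\Phi$. By Lemma 2.1(i), the function $q_g^\parallel(\partial)\varphi$ has the required decomposition. It remains to write $f$ as a finite sum of such functions.

**Step 3: the moment conditions.** Choose $p_1,\dots,p_l$ among the $q_g^\parallel$ so that they span all of them. On the polynomials of degree less than $N_0$, the functional $u\mapsto\int fu$ vanishes on $\mathcal V=\bigcap_i\ker p_i(\partial)$. By linear algebra it has the form $u\mapsto\sum_i\int\varphi_i\,p_i(\partial)u$ with $\varphi_i\in\mathcal D(B_r)$. After subtracting $(-1)^m\sum_ip_i(\partial)\varphi_i$, we may assume that all moments of $f$ of degree less than $N_0$ vanish.

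Take $\omega\in\mathcal D(B_r)$ with integral $1$. For smooth $u$, Taylor's formula about $y$ gives
$$
\int fu=\sum_{|\beta|=N_0}\frac{N_0}{\beta!}\int_0^1\!\!\iint(1-s)^{N_0-1}(x-y)^\beta f(x)\,\omega(y)\,(\partial^\beta u)(sx+(1-s)y)\,\mathrm dx\,\mathrm dy\,\mathrm ds .
$$
Use $sx+(1-s)y$ as a new variable, in place of $x$ for $s\ge\frac12$ and in place of $y$ for $s<\frac12$. This shows that $f=\sum_{|\beta|=N_0}\partial^\beta\varphi_\beta$ with $\varphi_\beta\in\mathcal D(B_r)$. Each $\xi^\beta$ lies in the ideal generated by the $p_i$, so Step 2 applies.

**Step 4: the case $m=0$.** Each orbit $\mathrm{SO}(d)\alpha_j$ spans $\mathbb R^{d+1}$. For fixed indices $j_1,\dots,j_{d+1}$, the analytic function
$$
(g_2,\dots,g_{d+1})\mapsto\det(\alpha_{j_1},g_2\alpha_{j_2},\dots,g_{d+1}\alpha_{j_{d+1}})
$$
on $\mathrm{SO}(d)^d$ is therefore not identically zero. Choose rotations in $U'$ for which all these determinants are nonzero, and put $g_1=e$. Then $q_{g_1},\dots,q_{g_{d+1}}$ have no common complex zero except $0$. Their ideal contains all monomials of some degree $N$, which is (3.2). Step 2 with $q_g^\parallel=1$ completes the proof. ∎

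The ghosts in this decomposition need not respect the bounds $0\le f\le1$. To make room for them, we first spread out the image. Call $h,h'\in\mathcal G$ *adjacent* if $h-h'\in K_g$ for some rotation $g\in U$. Let $\sim$ be the equivalence relation on $\mathcal G$ generated by adjacency.

**Lemma 3.3.** *For every $f\in\mathcal G$ and every compact subset of $\Omega$, there is $f^*\sim f$ with $0<f^*<1$ on that subset.*

*Proof.* The relation $\sim$ is preserved when both sides are replaced by the same convex combination with a fixed element of $\mathcal G$. In particular, equivalence classes are convex. Let $O$ be the set of points at which $0<h<1$ for some $h\sim f$. It is open and nonempty. By averaging, a single $h\sim f$ works on any compact subset of $O$. It suffices to show that $O=\Omega$.

Otherwise there is an open ball $B\subset O$ with a boundary point $p\in\Omega\setminus O$. Let $\nu$ be the inner normal of $B$ at $p$. By analyticity, there is a rotation $g\in U$ with $\nu\cdot(ga_j-t_jp)\ne0$ for all $j$.

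The derivative of $\pi(z',t)=z'/t$ at $(p,1)$ in the direction $g\alpha_j$ is $ga_j-t_jp$. Put $v_j=\pm s\,g\alpha_j$, with signs chosen so that the corresponding derivatives point into $B$. For small $s>0$,
$$
\pi\Bigl((p,1)+\sum_{j\in A}v_j\Bigr)\in B\qquad\text{for all nonempty }A\subseteq\{1,\dots,n\}.
$$
Choose $\Phi_0\in\mathcal D(\mathcal C)$ nonnegative and positive at $(p,1)$. Take its support so small that $\pi$ maps the translates of this support by all these sums into a compact set $B'\subset B$. Choose $h\sim f$ with $0<h<1$ on $B'$, and put $\Phi=\Phi_0\cdot(\frac12-h\circ\pi)$. By Lemma 2.1(i),
$$
k=J\prod_j(I-T_{v_j})\Phi=(J\Phi_0)\bigl(\tfrac12-h\bigr)+k'
$$
lies in $K_g$, where $k'$ is supported in $B'$.

For small $\delta>0$, the function $h+\delta k$ has values in $(0,1)$ on $B'$. Outside $B'$ it is pointwise a convex combination of $h$ and $\frac12$, and the weight of $\frac12$ is positive at $p$. Thus $h+\delta k\sim f$ and $p\in O$, a contradiction. ∎

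*Proof of Theorem 3.1.* (i) Finite dimension was shown after (3.1). The chain rule gives $q_h^\parallel(\partial)(u\circ g)=(q_{gh}^\parallel(\partial)u)\circ g$, so $\mathcal V$ is invariant. For $g(x)=Lx+s$ we have
$$
\mu(\mathscr P[g]f)(u)=\det(L)\,\mu(f)(u\circ g),
$$
and the right-hand side defines the representation on $\mathcal V^*$.

Put $D_j=a_j\cdot\nabla$. We claim that a polynomial $u$ with $D_1\cdots D_mu=0$ is a sum of polynomials $u_j$ with $D_ju_j=0$. By induction, $D_mu=\sum_{j<m}w_j$ with $D_jw_j=0$. Since $a_j$ and $a_m$ are independent, there are polynomials $u_j$ with $D_mu_j=w_j$ and $D_ju_j=0$. Then $u_m=u-\sum_{j<m}u_j$ is annihilated by $D_m$, which proves the claim. By Fubini's theorem, $\int fu_j$ is a linear function of the $j$-th projection of $f$.

(ii) Choose $r<1$ with $f,f'\in\mathcal D(B_r)$, and choose $U'\subseteq U$ such that $g^{-1}\overline{B_r}\subset\Omega$ for $g\in U'$. Decompose $f'-f$ by Proposition 3.2. Add the ghosts one at a time and apply (2.2) at each step. If $m=0$, there are $d+1$ steps, and the first does not change the data.

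(iii) For $\mathcal X$ this follows from (ii). Let $F$ be equivariant on $\mathcal G$, so that it is constant on the classes of $\sim$. Let $f,f'\in\mathcal G\cap\mathcal D(B_r)$ with $r<1$ and $\mu(f)=\mu(f')$, and put $f_s=(1-s)f+sf'$. By Lemma 3.3 there is $f^*\sim f$ with $0<f^*<1$ on $\overline{B_r}$. For $0\le s\le\frac12$,
$$
f_s=\tfrac12(f+f_{2s})\sim\tfrac12(f^*+f_{2s})=:h_s .
$$
There is $\kappa>0$ with $\kappa\le h_s\le1-\kappa$ on $\overline{B_r}$ for all these $s$.

Now choose $U'\subseteq U$ so small that $g^{-1}$ maps $\overline{B_r}\cup\operatorname{supp}f^*$ into $\Omega$ for all $g\in U'$. Write $f'-f=\sum_ik_i$ by Proposition 3.2, so that $h_{s+\delta}-h_s=\delta\sum_ik_i$. If $\delta\sum_i\|k_i\|_\infty<\kappa$, the ghosts $\delta k_i$ can be added one at a time without leaving $\mathcal G$. Hence $F(h_s)$ is independent of $s$, and $F(f)=F(f_{1/2})$. By symmetry, $F(f')=F(f_{1/2})$. ∎

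The result extends to *binary shapes*, by which we mean indicator functions of sets of positive measure with closure in $\Omega$.

**Corollary 3.4.** *Let $\mathscr N$ be continuous with respect to the $L^2$-norm of the data, and let $F$ be equivariant on binary shapes. Then $F$ is a function of $\mu$ on binary shapes. For a divergent scanner it is constant on them.*

*Proof.* Let $g\in U$ and $f,\mathscr P[g]f\in\mathcal G$. Partition $\mathbb R^d$ into cubes of side $\delta$. Select each cube independently, with probability equal to the mean of $f$ on it, and let $b_\delta$ be the indicator of the union. Uniformly over all lines, the line integral of $b_\delta-f$ has mean and variance $O(\delta)$. Along a suitable sequence of realizations, the data of $b_\delta$ and $\mathscr P[g]b_\delta$ therefore converge in $L^2$ to those of $f$ and $\mathscr P[g]f$. Thus $F$ is equivariant on $\mathcal G$.

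The space $\mathcal V$ is translation invariant. So two shapes with equal visible moments still have equal visible moments after convolution with the same mollifier. Apply Theorem 3.1(iii) and pass to the limit. ∎

We next ask which scanners offer the most equivariant information. Let $H_l$ be the space of harmonic forms of degree $l$. For $m\ge1$, expand
$$
q_e^\parallel(\xi)=\sum_{0\le s\le m/2}|\xi|^{2s}h_s(\xi),\qquad h_s\in H_{m-2s},
$$
and put $\Sigma=\{s\mid h_s\ne0\}$. We say that the directions *form a root system* if the reflection in each hyperplane $a_j^\perp$, $j\le m$, permutes the lines $\mathbb Ra_1,\dots,\mathbb Ra_m$. The system need not be crystallographic or span $\mathbb R^d$.

**Theorem 3.5 (optimal scanners are root systems).** *Let $G=\mathrm{SO}(d)$ or $G=\mathrm{SE}(d)$, and let $m\ge1$. Then $\mathcal V$ is the direct sum of those spaces $|x|^{2k}H_l$ for which*
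$$
k<s\quad\text{or}\quad k+l<m-s\qquad\text{for every }s\in\Sigma. \tag{3.3}
$$
*Moreover,*
$$
\binom{m+d-1}d\le\dim\mathcal V\le\binom{m+d-1}d+\binom{m+d-2}d .
$$
*The upper bound is attained if and only if the directions form a root system.*

In the plane, the bounds are $m(m+1)/2$ and $m^2$, and the optimal directions are the equispaced ones. In space, the $15$ twofold axes of the icosahedron give $1240$ visible moments, compared with the $680$ moments of degree less than $15$. For $G=\mathrm{Aff}^+(d)$, the forms of degree $m$ constitute an irreducible representation. Then $\mathcal V$ always consists of the polynomials of degree less than $m$.

*Proof.* The forms of a fixed degree decompose into the pairwise inequivalent irreducible $\mathrm{SO}(d)$-modules $|x|^{2k}H_l$. Hence the $q_g^\parallel$ span $\bigoplus_{s\in\Sigma}|\xi|^{2s}H_{m-2s}$. Likewise, the graded invariant space $\mathcal V$ is a sum of spaces $|x|^{2k}H_l$.

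The complexification of $H_j$ is spanned by the powers $(w\cdot\xi)^j$ with $w\in\mathbb C^d$ and $w\cdot w=0$. For such $w$ and $0\ne h\in H_l$, the restriction of $|x|^{2k}h(x)$ to the line $x+\lambda w$ is
$$
(|x|^2+2\lambda\,x\cdot w)^k\,h(x+\lambda w).
$$
This has degree at most $k+l$ in $\lambda$. The coefficient of $\lambda^{k+l}$ is $(2x\cdot w)^kh(w)$. It is nonzero for suitable $x$ and $w$, since otherwise $H_l(\partial)$ would annihilate $h$. Thus $H_j(\partial)$ annihilates $|x|^{2k}H_l$ if and only if $k+l<j$.

The operator $\Delta^s$ annihilates $|x|^{2k}H_l$ if $k<s$, and otherwise maps it onto $|x|^{2(k-s)}H_l$. This proves (3.3).

The lower bound holds because $\mathcal V$ contains all polynomials of degree less than $m$. For the upper bound, take $w=e_1+\mathrm ie_2$ with orthonormal $e_1,e_2$ and $e_1\cdot a_j\ne0$ for all $j\le m$. Then $h_0(w)=q_e^\parallel(w)\ne0$, so $0\in\Sigma$. Consequently
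$$
\mathcal V\subseteq\bigoplus_{k+l<m}|x|^{2k}H_l .
$$
Since $\sum_{l\le j}\dim H_l=\binom{j+d-1}{d-1}+\binom{j+d-2}{d-1}$, the space on the right has the stated dimension. If $\Sigma$ contains some $s\ge1$, then $(k,l)=(s,m-2s)$ occurs on the right but violates (3.3). So equality holds if and only if $q=q_e^\parallel$ is harmonic.

If $q$ is harmonic, it is odd under reflection in each $a_j^\perp$ by the Schwarz reflection principle. Its zero set is then invariant, and the directions form a root system. Conversely, for a root system each of these reflections maps $q$ to $\pm q$. The sign is negative because $q$ vanishes to first order on the mirror. Then $\Delta q$ is odd under all these reflections and hence divisible by $q$. Its degree is smaller than $m$, so $\Delta q=0$. ∎

We close this section with an explicit layer.

**Example 3.6.** Let $d=2$, and let $\mathscr Rf(r,\varphi)$ be the integral of $f$ over the line $x_1\cos\varphi+x_2\sin\varphi=r$. Take the angles $\varphi_j=\pi j/m$, $0\le j<m$, and write $\mathsf z=x_1+\mathrm ix_2$. By Theorem 3.5, the complexification of $\mathcal V$ is spanned by $\mathsf z^k\bar{\mathsf z}^l$ with $0\le k,l<m$. Expanding $(\mathsf ze^{-\mathrm i\varphi}+\bar{\mathsf z}e^{\mathrm i\varphi})^{k+l}$ and summing over the angles gives
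$$
\int f\,\mathsf z^k\bar{\mathsf z}^l\,\mathrm dx=\frac{2^{k+l}}{m\binom{k+l}k}\sum_{j=0}^{m-1}e^{\mathrm i(k-l)\varphi_j}\int r^{k+l}\,\mathscr Rf(r,\varphi_j)\,\mathrm dr .
$$
This layer is exactly $\mathrm{SE}(2)$-equivariant, and every end-to-end equivariant network for this scanner factors through it.

Finitely many sensors suffice to evaluate it. If the detector responses are uniform B-splines of degree $2m-2$, they reproduce the powers $r^{k+l}$ on $[-1,1]$. The integrals then become finite sums of sensor readings, as in [9].

## 4. Approximate Equivariance

Training controls an average error rather than a supremum. We now measure equivariance in this way, first for general measurements and then for tomography.

### 4.1. The Augmented Loss

In this subsection, $G$ is any compact Lie group with Haar probability measure $\mathrm dg$. The image $f$ is a centred Gaussian field with a $G$-invariant law. We describe it as an isonormal process $(f(u))_{u\in\mathcal H}$. Here $\mathcal H$ is the separable real Hilbert space of linear functionals of $f$, with the covariance as inner product. The group acts on $\mathcal H$ by a strongly continuous orthogonal representation $\rho$, and $(\mathscr P[g]f)(u)=f(\rho_g^{-1}u)$.

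An arbitrary linear measurement operator determines the closed span $\mathcal W\subseteq\mathcal H$ of the measured functionals. Let $\Pi_g$ be the orthogonal projection onto $\rho_g\mathcal W$, and define
$$
\Lambda=\int_G(I-\Pi_g)\,\mathrm dg,\qquad\mathcal W_0=\ker\Lambda=\bigcap_{g\in G}\rho_g\mathcal W .
$$
The visibility condition of [4] corresponds to $\mathcal W_0=\mathcal W$. We assume that it fails, and define the *visibility gap*
$$
\gamma=\inf\{\langle\Lambda u,u\rangle\mid u\perp\mathcal W_0,\ \|u\|=1\}.
$$
Testing with $u\in\mathcal W\cap\mathcal W_0^\perp$ shows that $\gamma<1$.

Let $\mathcal Z$ be a separable Hilbert space with a strongly continuous orthogonal representation $\mathscr P_{\mathcal Z}$. A network is now any square-integrable $\mathcal Z$-valued function $F$ of the measurements $(f(w))_{w\in\mathcal W}$. Its *augmented loss* is
$$
\mathcal L(F)=\int_G\mathbb E\,\bigl\|F(\mathscr P[g]f)-\mathscr P_{\mathcal Z}[g]F(f)\bigr\|^2\,\mathrm dg .
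$$

**Theorem 4.1 (quantitative visibility).** *For every network $F$ there is an exactly equivariant network $F_0$, depending only on $(f(u))_{u\in\mathcal W_0}$, such that*
$$
\mathcal L(F)\ge2\gamma\,\mathbb E\|F-F_0\|^2. \tag{4.1}
$$
*The constant $2\gamma$ is optimal, already among linear networks with finite-dimensional output. If $\mathcal L(F)=0$, then $F=F_0$ almost surely, even when $\gamma=0$.*

**Remark 4.2.** Inequality (4.1) also holds for noisy data $y$ whose conditional law depends only on the noise-free measurements, if the two scans in the loss have independent noise. Indeed, put $\bar F=\mathbb E[\mathscr N(y)\mid f]$ and $v=\mathbb E\|\mathscr N(y)-\bar F\|^2$. The noisy loss equals $\mathcal L(\bar F)+2v$, while the squared distance to $\bar F_0$ equals $\mathbb E\|\bar F-\bar F_0\|^2+v$. Since $\gamma\le1$, the claim follows.

*Proof of Theorem 4.1.* We work in the Hilbert space of square-integrable $\mathcal Z$-valued functions of $f$. The operators $(R_gF)(f)=\mathscr P_{\mathcal Z}[g]F(\mathscr P[g^{-1}]f)$ form an orthogonal representation. Their average $Q$ is the orthogonal projection onto the equivariant functions, and
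$$
\mathcal L(F)=\int_G\|R_gF-F\|^2\,\mathrm dg=2\|F-QF\|^2 .
$$
Let $\mathbb E_g$ and $\mathbb E_0$ be the conditional expectations given the functionals in $\rho_g\mathcal W$ and in $\mathcal W_0$, respectively. Then $\mathbb E_g=R_g\mathbb E_eR_g^{-1}$, and $\mathbb E_0$ commutes with $R_g$ and $\mathbb E_g$.

We first show that
$$
\int_G\|\mathbb E_gY\|^2\,\mathrm dg\le(1-\gamma)\|Y\|^2\qquad\text{if }\mathbb E_0Y=0 . \tag{4.2}
$$
The $k$-th Wiener chaos is the symmetric part of $\mathcal H^{\otimes k}$, tensored with $\mathcal Z$. On it, $\mathbb E_g$ acts as $\Pi_g^{\otimes k}\otimes I$, and similarly for $\mathbb E_0$ [13, Chapter 4].

Split each factor $\mathcal H$ into $\mathcal W_0\oplus\mathcal W_0^\perp$. The resulting $2^k$ summands are invariant under every $\Pi_g^{\otimes k}$. Since $\mathbb E_0Y=0$, only summands with at least one factor $\mathcal W_0^\perp$ contribute. On such a summand, $\Pi_g^{\otimes k}$ is bounded above by the operator that applies $\Pi_g$ in this one factor alone. The average of that operator is $I-\Lambda$ acting in this factor, which is at most $1-\gamma$. This proves (4.2). As $\Lambda$ is injective on $\mathcal W_0^\perp$, the argument also shows that the left side of (4.2) is strictly less than $\|Y\|^2$ unless $Y=0$.

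Now put $F_0=Q\mathbb E_0F$, $F'=F-\mathbb E_0F$ and $Y=QF'$. Since $Y$ is equivariant, $\|\mathbb E_gY\|$ is independent of $g$. Since $F'=\mathbb E_eF'$, inequality (4.2) gives
$$
\|Y\|^2=\langle F',Y\rangle=\langle F',\mathbb E_eY\rangle\le\sqrt{1-\gamma}\,\|F'\|\,\|Y\| .
$$
Therefore
$$
\tfrac12\mathcal L(F)=\|F'\|^2-\|Y\|^2+\|\mathbb E_0F-F_0\|^2\ge\gamma\|F-F_0\|^2 .
$$
If $\mathcal L(F)=0$, then $Y=F'=\mathbb E_eY$. The strict form of (4.2) forces $Y=0$, and so $F=F_0$.

For optimality, let $\gamma<\gamma'<1$. The operator $\Lambda$ commutes with $\rho$. By the Peter–Weyl theorem, the spectral subspace of $\Lambda|_{\mathcal W_0^\perp}$ for $[\gamma,\gamma']$ contains a nonzero finite-dimensional subrepresentation $\mathcal Z$. For an orthonormal basis $(u_i)$ of it, $Y=\sum_if(u_i)u_i$ is equivariant. The linear network $F=\mathbb E_eY$ satisfies $\mathbb E_0F=0$, and
$$
\|F\|^2=\sum_i\langle(I-\Lambda)u_i,u_i\rangle\ge(1-\gamma')\|Y\|^2 .
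$$
Hence $\|QF\|\ge\langle F,Y\rangle/\|Y\|\ge\sqrt{1-\gamma'}\,\|F\|$, that is, $\mathcal L(F)\le2\gamma'\|F\|^2$. Finally, $F$ is orthogonal to every exactly equivariant network, because these are fixed by $\mathbb E_0$. ∎

### 4.2. The Visibility Gap in Tomography

We return to the scanners of Section 2, with $G=\mathrm{SO}(d)$ and the white noise prior $\mathcal H=L^2(\Omega)$. Here $\mathcal W$ is the orthogonal complement of the kernel of $\mathscr A$ in $L^2(\Omega)$. In particular, $\rho_g\mathcal W\perp K_g$.

**Theorem 4.3 (size of the visibility gap).**

*(i) For every scanner, $\mathcal W_0=\mathcal V$ and $\gamma>0$.*

*(ii) For any number of equispaced parallel views in the plane, $\gamma=\frac12$.*

*(iii) Let $1<R_0\le R_1$. There are constants $c,C>0$, depending only on $d,R_0,R_1$, such that every scanner with $n$ divergent views, no parallel views, and $R_0\le|a_j|\le R_1$ satisfies*
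$$
e^{-Cn}\le\gamma\le Ce^{-cn}.
$$

Before the proof we record three consequences of Theorems 4.1 and 4.3.

First, for $m$ equispaced parallel views, every network is within mean squared distance $\mathcal L(F)$ of an equivariant function of the $m^2$ moments in Example 3.6. The constant $1$ is optimal for every $m$.

Second, for divergent scanners, the infimum of $\mathcal L(F)$ over all output representations and all networks of variance $1$ is exactly $2\gamma=e^{-\Theta(n)}$. Approximate equivariance in the mean is thus possible, and no architecture can beat the exponential order.

Third, let $f_0$ be a random image in $L^2(\Omega)$ with *any* distribution, and add independent white noise of arbitrarily small amplitude to the image. By the Cameron–Martin theorem, the resulting law is equivalent to that of the noise. Applying Theorem 4.1 to $F/(1+\|F\|)$ shows that every almost surely equivariant network is still a function of $\mu$. So an assumption on the data distribution can avoid the classification only if it excludes such perturbations.

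We use two published results in the proof.

* **Nečas' inequality** [16]. For each $N\ge1$ there is $C$ such that, for all $u\in L^2(\Omega)$,
$$
\|u\|_{L^2}\le C\Bigl(\|u\|_{H^{-1}}+\sum_{|\beta|=N}\|\partial^\beta u\|_{H^{-N}}\Bigr).
$$
* **Skoda's division theorem** [19]. Let $\phi$ and $p=(p_1,\dots,p_k)$ be holomorphic on the unit ball of $\mathbb C^D$, and put $\kappa=\min(D,k-1)$. If $\int|\phi|^2|p|^{-4\kappa-2}<\infty$, then $\phi=\sum_ih_ip_i$ with holomorphic $h=(h_i)$ and
$$
\int|h|^2|p|^{-4\kappa}\le2\int|\phi|^2|p|^{-4\kappa-2}.
$$

*Proof of Theorem 4.3.* **(i)** Theorem 3.1(i) and its proof give $\mathcal V\subseteq\mathcal W_0$. Conversely, $u\in\mathcal W_0$ is orthogonal to all $K_g$. By Proposition 3.2 it annihilates $\ker\mu\subseteq\mathcal X$. Since $\mathcal V$ is finite-dimensional, $u\in\mathcal V$.

Let $|\beta|=N_0$, and apply the identity behind (3.1) to an $N_0$-lift of $\varphi\in\mathcal X$. Lemma 2.1 gives $\partial^\beta\varphi=\sum_ik_i$ with $k_i\in K_{g_i}$ and $\|k_i\|_{L^2}\le C\|\varphi\|_{H^{N_0}}$. By duality,
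$$
\|\partial^\beta u\|_{H^{-N_0}}\le C\sum_i\|u-\Pi_{g_i}u\| .
$$
Insert this into Nečas' inequality, apply the result to all rotations of $u$, and average. We obtain
$$
\|u\|^2\le C\bigl(\|u\|_{H^{-1}}^2+\langle\Lambda u,u\rangle\bigr).
$$
If $\gamma=0$, there are unit vectors $u_j\perp\ker\Lambda$ with $\langle\Lambda u_j,u_j\rangle\to0$. They converge weakly to $0$, and hence strongly in $H^{-1}$. This contradicts the last inequality.

**(ii)** We complexify $L^2(\Omega)$. The normalized Zernike polynomials $Z_{k,b}$, $0\le b\le k$, of degree $k$ and angular frequency $2b-k$, form an orthonormal basis. The functionals measured at the angle $\varphi$ have as a complete system the Chebyshev ridge polynomials of the second kind,
$$
U_k(x_1\cos\varphi+x_2\sin\varphi)=c_k\sum_{b=0}^ke^{\mathrm i(k-2b)\varphi}Z_{k,b}(x),\qquad k\ge0,
$$
where $c_k\ne0$; see [14, 15].

For $\varphi_j=\pi j/m$, the part of $\mathcal W$ in degree $k$ therefore consists of the coefficient vectors that are $m$-periodic in $b$. The projection $\Pi_e$ averages over residue classes modulo $m$. Averaging $\Pi_e$ over rotations retains only its diagonal. Thus
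$$
\Lambda Z_{k,b}=\Bigl(1-\frac1{\#\{0\le b'\le k\mid b'\equiv b \bmod m\}}\Bigr)Z_{k,b}.
$$
The smallest nonzero eigenvalue is $\frac12$. It occurs for $k=m$ and $b=0$.

**(iii)** From now on, constants depend only on $d,R_0,R_1$. Note that $\mathcal W_0=\{0\}$.

*Upper bound.* The constant function $1$ is rotation invariant, so $\gamma\le\operatorname{dist}(1,\mathcal W)^2/\|1\|^2$. Fix $1<r_1<r_2<R_0$. By averaging over the sphere, there is a unit vector $\theta$ such that the numbers $b_j=a_j\cdot\theta$ are distinct and at least $cn$ of them satisfy $|b_j|\ge r_2$. We keep only these indices.

The function $w_j(x)=(x\cdot\theta-b_j)^{1-d}$ is bounded on $\Omega$ and homogeneous of degree $1-d$ about $a_j$. In polar coordinates about $a_j$, the integral $\int fw_j$ is a weighted integral of the $j$-th projection of $f$. So $w_j\in\mathcal W$.

The rational function
$$
B(\lambda)=\prod_j\frac{\lambda-r_1^2/b_j}{\lambda-b_j}
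$$
satisfies $B(\infty)=1$, and $|B|\le(r_1/r_2)^{cn}$ on $|\lambda|=r_1$. Let $P$ be the polynomial part of $\lambda^{d-2}/B(\lambda)$ at infinity. Its coefficients are $O(n^{d-2})$ by Cauchy's estimates, since $|1/B|\le C$ for $|\lambda|\ge Cn$. The function $\lambda^{d-2}-PB$ vanishes at infinity and has at most simple poles, at the $b_j$. Hence
$$
\lambda^{d-2}-P(\lambda)B(\lambda)=\sum_j\frac{c_j}{\lambda-b_j},\qquad c_j\in\mathbb R.
$$
Differentiate $d-2$ times and apply Cauchy's estimates to $PB$ on $[-1,1]$. This gives a linear combination of the $w_j$ that differs from $1$ on $\Omega$ by at most $Cn^{d-2}(r_1/r_2)^{cn}$. The upper bound follows.

*Lower bound.* We construct a decomposition into ghosts whose $L^2$-cost is at most $C^n$. Put $D=d+1$ and $N=(2D+1)n$.

**Step 1: division with bounds.** We claim that
$$
C^{-n}|\zeta|^{2n}\le\int_G|q_g(\zeta)|^2\,\mathrm dg\le C^n|\zeta|^{2n}\qquad\text{for }\zeta\in\mathbb C^D. \tag{4.3}
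$$
The upper bound is clear. For the lower bound, by Jensen's inequality it suffices to show that $\int_G\log|g\alpha_j\cdot\zeta|\,\mathrm dg\ge-C$ for $|\zeta|=1$.

The real or the imaginary part of $g\alpha_j\cdot\zeta$ has the form $b\cdot\theta+s$, where $\theta$ is uniform on the unit sphere and $|b|^2+s^2\ge\frac12$. If $|s|\ge2|b|$, its modulus is bounded below by a positive constant. Otherwise $|b|^2\ge\frac1{10}$. In that case the bound follows from Hölder's inequality, since a coordinate of $\theta$ has a density in $L^{3/2}$. This proves (4.3).

Write $q_g=\sum_i\epsilon_i(g)p_i$ with finitely many real orthonormal functions $\epsilon_i\in L^2(G)$ and real forms $p_i$ of degree $n$. Then $|p|^2$ is the integral in (4.3). For $|\beta|=N$, Skoda's theorem gives $\zeta^\beta=\sum_ih_ip_i$ with $\int|h|^2\le C^n$. By the mean value inequality and Cauchy's estimates, the Taylor coefficients of $h$ of degree $N-n$ have Euclidean norm at most $C^n$.

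Keep only the real parts of these coefficients, and put $q_{\beta,g}=q_g\sum_i\epsilon_i(g)h_i$. These are forms of degree $N$, divisible by $q_g$, and
$$
\zeta^\beta=\int_Gq_{\beta,g}(\zeta)\,\mathrm dg . \tag{4.4}
$$
Each coefficient of $q_{\beta,g}$, as a function of $g$, has $L^2(G)$-norm at most $C^n$.

**Step 2: a reproducing formula.** Choose a test function $\omega$ with integral $1$, supported in a fixed compact ball in $\mathcal C\cap\{1<t<2\}$, such that
$$
|\partial^\nu\omega|\le C(CN)^{|\nu|}\qquad\text{for }|\nu|\le N+1 .
$$
One obtains $\omega$ by convolving a fixed bump with $N+1$ mollifiers of width $c/N$; see [12, Section 1.4]. Define
$$
\eta=\sum_{k<N}S_k\omega,\qquad\psi^g=N\sum_{|\beta|=N}\frac1{\beta!}\,q_{\beta,g}(\partial)(z^\beta\omega).
$$
Then $\int\eta=1$ and $\int\psi^g=0$. By (4.4) and Lemma 2.1(iii), $\int_G\psi^g\,\mathrm dg=NS_N\omega=E\eta$. With the notation $\eta_s(z)=s^{-D}\eta(z/s)$, we have $(E\eta)_s=-s\,\partial_s\eta_s$. Therefore, for $0<\delta<1$,
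$$
\int_G\int_\delta^{1/\delta}\psi_s^g\,\frac{\mathrm ds}s\,\mathrm dg=\eta_\delta-\eta_{1/\delta}. \tag{4.5}
$$
By Leibniz' rule, the derivatives of $z^\beta\omega$ of order at most $N+1$ are bounded by $(CN)^{N+1}$. Also $\beta!\ge N!/D^N\ge(N/C)^N$. Hence $b(g)=\|\psi^g\|_{C^1}$ satisfies
$$
\int_Gb(g)^2\,\mathrm dg\le C^n. \tag{4.6}
$$

**Step 3: the ghosts.** Let $\varphi\in\mathcal X$, let $\Phi$ be a $0$-lift of it, and put
$$
k_g^\delta=J\Bigl(\int_\delta^{1/\delta}\psi_s^g*\Phi\,\frac{\mathrm ds}s\Bigr).
$$
Since $\mathcal C+\mathcal C\subseteq\mathcal C$ and $q_g$ divides $q_{\beta,g}$, the argument of $J$ lies in $q_g(\partial)\mathcal D(\mathcal C)$. Thus $k_g^\delta\in K_g$. We claim that
$$
\|k_g^\delta\|\le Cb(g)\|\varphi\|\qquad\text{uniformly in }\delta. \tag{4.7}
$$

The part of the integral with $s\le1$ is supported in $\{1\le t\le4\}$, where $J$ is bounded on $L^2$. Moreover, $|\widehat{\psi^g}(\zeta)|\le Cb(g)\min(|\zeta|,|\zeta|^{-1})$ for real $\zeta$. Hence $\int_0^\infty|\widehat{\psi^g}(s\zeta)|\,\mathrm ds/s\le Cb(g)$, and Plancherel's theorem bounds this part.

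For $s\ge1$, the function $\psi_s^g*\Phi$ is supported in $\{t\le4s\}$ and bounded by $Cs^{-D}b(g)\|\varphi\|$. Its image under $J$ is therefore bounded by $Cs^{2-D}b(g)\|\varphi\|$. This is integrable against $\mathrm ds/s$ because $D\ge3$, and (4.7) follows.

The last estimate also shows that $J(\eta_{1/\delta}*\Phi)\to0$ as $\delta\to0$. By (4.5), $\int_Gk_g^\delta\,\mathrm dg\to\varphi$ in $L^2(\Omega)$. For $u\in L^2(\Omega)$, (4.6) and (4.7) now give
$$
|\langle u,\varphi\rangle|=\lim_{\delta\to0}\Bigl|\int_G\langle u-\Pi_gu,k_g^\delta\rangle\,\mathrm dg\Bigr|\le C^n\langle\Lambda u,u\rangle^{1/2}\|\varphi\| .
$$
Taking the supremum over $\|\varphi\|\le1$ proves that $\gamma\ge e^{-Cn}$. ∎

## 5. Conclusion

We have classified the end-to-end equivariant networks for X-ray tomography with finitely many views. Point sources admit only constant networks. Parallel views admit one universal layer of moments, and root systems maximize its size. For Gaussian data and arbitrary linear measurements, the visibility gap gives the exact constant relating the augmented loss to the distance from exact equivariance. In the white noise model, this answers the question raised in [4]: the best relative loss for $n$ point sources is positive and decays exponentially in $n$.

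Some questions remain. We have not determined the best constant in the exponent, nor the placement of sources that attains it. The networks that prove the upper bound in Theorem 4.3(iii) may amplify noise strongly when the sources are clustered. Finally, narrow image classes can escape the classification. For instance, four suitable parallel views determine every planar convex body [11], so every equivariant task on convex bodies can be solved from these data. It would be useful to know where the transition lies between such classes and the class of all binary shapes.

## References

[1] M. L. Agranovsky and E. T. Quinto, *Injectivity sets for the Radon transform over circles and complete systems of radial functions*, J. Funct. Anal. 139 (1996), 383–414.

[2] Y. Amit, *Convergence properties of the Gibbs sampler for perturbations of Gaussians*, Ann. Statist. 24 (1996), 122–140.

[3] A. Balanov, T. Bendory, and D. Edidin, *Group-invariant moments under tomographic projections*, arXiv:2604.08330, 2026.

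[4] M. Beckmann and N. Heilenkötter, *Equivariant neural networks for indirect measurements*, arXiv:2306.16506, 2023.

[5] T. Berndt and J. Stühmer, *Approximate equivariance via projection-based regularisation*, arXiv:2601.05028, 2026.

[6] J. Boman, *On the closure of spaces of sums of ridge functions and the range of the X-ray transform*, Ann. Inst. Fourier 34 (1984), 207–239.

[7] E. Celledoni, M. J. Ehrhardt, C. Etmann, B. Owren, C.-B. Schönlieb, and F. Sherry, *Equivariant neural networks for inverse problems*, Inverse Problems 37 (2021), 085006.

[8] D. Chen, J. Tachella, and M. E. Davies, *Equivariant imaging: Learning beyond the range space*, Proc. ICCV, 2021.

[9] P. L. Dragotti, M. Vetterli, and T. Blu, *Sampling moments and reconstructing signals of finite rate of innovation: Shannon meets Strang–Fix*, IEEE Trans. Signal Process. 55 (2007), 1741–1757.

[10] D. V. Finch and D. C. Solmon, *Sums of homogeneous functions and the range of the divergent beam X-ray transform*, Numer. Funct. Anal. Optim. 5 (1983), 363–419.

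[11] R. J. Gardner and P. McMullen, *On Hammer's X-ray problem*, J. London Math. Soc. (2) 21 (1980), 171–175.

[12] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[13] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[14] B. F. Logan and L. A. Shepp, *Optimal reconstruction of a function from its projections*, Duke Math. J. 42 (1975), 645–659.

[15] F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, 2001.

[16] J. Nečas, *Sur les normes équivalentes dans $W_p^{(k)}(\Omega)$ et sur la coercivité des formes formellement positives*, in Équations aux dérivées partielles, Presses de l'Université de Montréal, 1966.

[17] K. I. Oskolkov, *Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas*, Proc. Steklov Inst. Math. 219 (1997), 265–280.

[18] V. Sechaud, J. Scanvic, Q. Barthélemy, P. Abry, and J. Tachella, *Equivariant splitting: Self-supervised learning from incomplete data*, arXiv:2510.00929, 2025.

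[19] H. Skoda, *Application des techniques $L^2$ à la théorie des idéaux d'une algèbre de fonctions holomorphes avec poids*, Ann. Sci. École Norm. Sup. (4) 5 (1972), 545–579.

[20] K. T. Smith, *Formulas to represent functions by their derivatives*, Math. Ann. 188 (1970), 53–77.

[21] B. Walder, M. Haltmeier, L. Neumann, N. Gruber, and G. Hwang, *ELIPPS: Exact learning for inverse problems from partial self-supervision*, arXiv:2609.23683, 2026.
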